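# THE 98% THRESHOLD: WHEN LATENT IMAGINATION FORCES ADDITIVE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An encoder can be trained to compose attributes by requiring the representations of every observed 2×2 cell of attribute values to form a parallelogram. This objective, introduced in LATTICE, is known to make the representation additive when the training combinations form a star-shaped set. We ask what it enforces when the combinations are observed at random. For any fixed number of attributes, each with many values, the answer depends only on the *coverage*, the fraction of training combinations that lie in an observed cell, and the dependence is discontinuous. Below a critical coverage of about 97.99%, zero loss forces additivity on no positive fraction of the training set. Above it, every encoder agrees with a single additive map on more than 97% of the training set, up to a constant times the square root of its loss. The constant depends on neither the embedding dimension nor the number of values. We determine the forced fraction exactly at every noncritical coverage. The critical point coincides with the satisfiability threshold of random 4-XORSAT.

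## 1 INTRODUCTION

Many guarantees for compositional generalization rest on additivity. If a representation is a sum of one term per attribute, a small number of combinations determines all the others. LATTICE (Anonymous, 2026) tries to obtain this structure from training. It draws four observed combinations that form a 2×2 cell and penalizes the error of imagining one of their representations from the other three. Its authors prove that zero error on all training cells implies additivity if the training set is star-shaped, as their benchmark splits are.

What happens when nobody designed the split? The loss sees a cell only if all four corners were observed, so missing combinations remove constraints quickly. The LATTICE paper gives a six-point set on which its conclusion fails (its Remark 1), reports that on its benchmarks every training image lies in a cell (its Table 4), and leaves sparsely observed combinations open. This suggests a question about the statistic in that table: **how much coverage does imagination need in order to force additivity?**

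One might expect the guarantee to degrade gradually, holding on the covered combinations and failing on the rest. For random training sets this is false. At 97% coverage the objective forces additivity on a vanishing fraction of the data, and at 99% coverage it forces it on 98.8%. Our contributions are as follows:

- We find the exact fraction of a random training set on which the imagination loss forces additivity. It jumps from 0 to about 97.25% at a coverage of about 97.99%, for every fixed number of attributes.
- We show that both sides are robust. On that fraction, the distance to an additive map is at most a constant times the root of the loss. Beyond it, a zero-loss encoder can stay a constant distance from every additive map.
- We compute the dimension of the space of zero-loss encoders. It is continuous at the threshold, so a count of degrees of freedom does not show the jump.

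## 2 PROBLEM SETUP

### 2.1 Cells and the Imagination Loss

We use the objects of Anonymous (2026). The *configurations* form a grid $Y=Y_1\times\dots\times Y_M$ with $M\ge2$. A *cell* $C$ consists of the four configurations obtained by giving two attributes two values each and fixing the others. The *square defect* of a map $\varphi$ on $C$ is
$$\mathsf{sq}\,\varphi(C)=\varphi(y^{(a,c)})-\varphi(y^{(a,d)})-\varphi(y^{(b,c)})+\varphi(y^{(b,d)}).$$
Up to sign, it is the error of imagining any one corner from the other three by vector analogy. For a training set $S\subseteq Y$ and a mean representation $\varphi:S\to\mathbb R^n$, the *imagination loss* $\mathcal L(\varphi)$ is the average of $\|\mathsf{sq}\,\varphi(C)\|^2$ over the cells $C\subseteq S$. A map is *additive* if it has the form $h(y)=\sum_m\alpha_m(y_m)$. Additive maps have zero loss.

### 2.2 Random Training Sets

Fix $M\ge2$ and $B\ge1$, suppose $q\le|Y_m|\le Bq$ for all $m$, and let $q\to\infty$. Every configuration lies in
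$$D=\sum_{m<l}(|Y_m|-1)(|Y_l|-1)$$
cells of $Y$. The training set $S$ is *$p$-random*: it contains each configuration independently with probability $p$. We assume
$$Dp^3\to\mu\in(0,\infty),$$
so that $\mu$ is the mean number of training cells through a training configuration. The *coverage* of $S$ is the fraction of its elements that lie in a training cell. By Lemma 4 it converges in probability to $1-e^{-\mu}$.

## 3 THEORETICAL ANALYSIS

**Notation.** Let $b_c\approx0.9725$ be the unique root in $(0,1)$ of
$$-\ln(1-b)=\frac{4b}{4-3b},\tag{1}$$
and put $\mu_c=-\ln(1-b_c)/b_c^3\approx3.907$. The critical coverage is $1-e^{-\mu_c}\approx0.9799$. Define $\beta(\mu)=0$ for $\mu<\mu_c$. For $\mu>\mu_c$, let $\beta(\mu)$ be the largest solution in $[0,1]$ of
$$b=1-e^{-\mu b^3}.\tag{2}$$
In the second case $\beta(\mu)>b_c$ (Lemma 3).

### 3.1 The Fraction on Which Additivity Is Forced

**Theorem 1** (*Coverage threshold*). Let $\mu\ne\mu_c$ and $\varepsilon>0$. There are constants $\kappa,t>0$, depending only on $M,B,\mu,\varepsilon$, such that for all large $q$ the following hold with probability at least $1-\varepsilon$.

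(i) For every $n$ and every $\varphi:S\to\mathbb R^n$, there is an additive $h$ such that
$$\|\varphi(y)-h(y)\|\le\kappa\sqrt{\mathcal L(\varphi)}$$
for at least $(\beta(\mu)-\varepsilon)|S|$ configurations $y\in S$.

(ii) There is an $f:S\to\mathbb R$ with $\mathcal L(f)=0$ and mean square at most 1 such that, for every additive $h$, the inequality $|f(y)-h(y)|\le t$ holds for at most $(\beta(\mu)+\varepsilon)|S|$ configurations $y\in S$.

Proofs are in Appendices B.4 and B.6. Part (i) holds for all encoders simultaneously, so it applies to one trained on $S$, whatever its architecture.

Part (ii) survives the addition of a classification objective. Append $f$ as an extra coordinate to the one-hot encoding of the attributes. The resulting encoder has exact linear readouts, zero imagination loss, and parallelism score 1 on every training cell. It is at least as far from additive as $f$.

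### 3.2 The Space of Zero-Loss Encoders

Let $K$ be the space of $f:S\to\mathbb R$ with zero loss. Call $R\subseteq S$ *rigid* if every $f\in K$ agrees on $R$ with an additive map. Put
$$\Phi_\mu(b)=e^{-\mu b^3}-\frac\mu4\,(1-4b^3+3b^4).$$

**Theorem 2** (*Dimension and largest rigid set*). For $\mu\neq\mu_c$, in probability,
$$\frac{\dim K}{|S|}\to\Phi_\mu(\beta(\mu))=\max_{b\in[0,1]}\Phi_\mu(b),\qquad \max_{R\text{ rigid}}\frac{|R|}{|S|}\to\beta(\mu).$$

Table 1: The limits in Theorem 2, valid for every fixed $M$.

| Coverage | $\mu$ | Free dimensions per configuration | Largest rigid set |
|---|---|---|---|
| 95.0% | 3.00 | 0.251 | 0% |
| 97.9% | 3.86 | 0.034 | 0% |
| 98.1% | 3.96 | 0.022 | 97.4% |
| 99.0% | 4.61 | 0.011 | 98.8% |

About $0.023|S|$ dimensions remain free on both sides of the threshold. Just below it they are spread over almost all of $S$. Just above it they concentrate on 2.75% of $S$.

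With $q$ values per attribute, the threshold corresponds to about $1.575\binom M2^{-1/3}q^{M-2/3}$ training configurations. This is a vanishing fraction of the grid. It is also far more than the $O(Mq+q\log q)$ random configurations that determine a map already known to be additive (Mahajan et al., 2025).

The proof has two stages. First, the training cells look locally like a random tree, and a recursion on that tree identifies a set on which low-loss encoders have only $o(|S|)$ degrees of freedom. This does not yet give additivity: the additive maps span only $O(q)=o(|S|)$ dimensions, and local statistics cannot distinguish them from any other space that small. Second, we use imagination to extend these few degrees of freedom to unobserved configurations. A reserved part of the sample shows that the extensions respect almost all cells in their domain, and that domain is dense enough to force additivity.

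## 4 RELATED WORK

**Additivity and analogy.** On a full grid, additivity is classically characterized by vanishing mixed differences (Luce & Tukey, 1964). Anonymous (2026) proves exact and approximate versions on star-shaped sets, by telescoping inside boxes that a sparse random set does not contain. Couceiro et al. (2017) show that analogy-preserving Boolean functions are affine. Mahajan et al. (2025) and Cifuentes & Li (2025) recover additive or rank-one structure from random entries, assuming that the structure is present.

**Local constraints on random sets.** For $M=2$, the set $S$ is a random bipartite graph and the cells are its 4-cycles. The closest results we know concern $G_{n,p}$ over $\mathbb F_2$. By Baron & Kahn (2019, Theorem 5.1), a function summing to zero on all 4-cycles agrees with a trivial solution on all but an $\varepsilon$ fraction of the edges once $p\ge C(\varepsilon)n^{-2/3}$, for an unspecified large constant. Dubroff & Kahn (2024) obtain exact agreement once every edge lies in a 4-cycle, which costs a further factor of order $(\log n)^{1/3}$.

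In random subsets of $\mathbb Z_n$, Conlon & Gowers (2016) show that maps preserving additive quadruples are affine at density $Cn^{-2/3}(\log n)^{1/3}$. Lou et al. (2026) compute the dimension of the space of such maps at density $cn^{-2/3}$ for sufficiently small $c$. These results treat very small or very large values of the analogue of $\mu$. For grids, we treat every $\mu\neq\mu_c$, locate the transition, and allow real-valued errors.

**Ranks of sparse matrices.** The ratio of cells to configurations at our threshold, $\mu_c/4\approx0.9768$, is the 4-XORSAT threshold (Pittel & Sorkin, 2016). The quantity $\max\Phi_\mu$ is the known normalized nullity for independent random equations (Coja-Oghlan et al., 2020). Appendix B.3 adapts the method of Bordenave et al. (2011) and Linial & Peled (2016), who also found a discontinuous transition, for the shadow of a random simplicial complex. Lemma 8 is in the spirit of linearity and direct sum testing (Blum et al., 1993; Dinur & Golubev, 2019). The main new step is the passage from rank asymptotics to global, stable additivity in Appendices B.5 and B.6.

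## 5 CONCLUSIONS

On a random training set, coverage determines what the imagination loss certifies. Above the threshold, a small loss implies approximate additivity on nearly all of the training data. Below it, even zero loss and a perfect training parallelism score give no such guarantee on any positive fraction. Coverage can be computed from the labels before training, so it is worth reporting whenever the objective is used on incomplete grids.

## A LIMITATIONS

The results are asymptotic in the number of values, with $M$ fixed, and exclude $\mu=\mu_c$. The constants $\kappa$ and $t$ are not explicit. Independence of the observed configurations matters, since coverage does not determine rigidity for arbitrary splits. Theorem 1(ii) describes what the objective permits, and a particular architecture or optimizer may avoid such encoders. All statements concern the training set, so they do not bound the imagination gap on unseen images.

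## B THEORETICAL RESULTS AND PROOFS

### B.1 Preliminaries

Write $N=p|Y|$, and write "whp" for "with probability tending to 1". Then $p=\Theta(q^{-2/3})$, and whp $|S|=(1+o(1))N$. The space $\mathcal A$ of scalar additive maps has dimension at most $MBq=o(N)$. Implicit constants depend only on $M,B,\mu$.

Let $s_C$ be the sign vector with $\mathsf{sq}f(C)=\langle s_C,f\rangle$, and put
$$Q(\varphi)=\sum_{C\subseteq S}\|\mathsf{sq}\,\varphi(C)\|^2.$$
Let $K_\eta=K_\eta(S)\subseteq\mathbb R^S$ be the span of the eigenvectors of the quadratic form $Q$ with eigenvalue at most $\eta$. Thus $K_0=K$. For $\eta>0$, the orthogonal projection $u$ of $f$ onto $K_\eta$ satisfies
$$\|f-u\|^2\le Q(f)/\eta.\tag{3}$$
Let $b_+$ be the largest solution of (2) in $[0,1]$.

**Lemma 3** (The maximizer). For $\mu\ne\mu_c$, the unique maximizer of $\Phi_\mu$ on $[0,1]$ is $\beta(\mu)$. On $(\mu_c,\infty)$, the function $\beta$ is continuous and exceeds $b_c$.

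*Proof.* We have $\Phi_\mu'(b)=3\mu b^2(1-e^{-\mu b^3}-b)$. On $(0,1)$ this has the sign of $\mu-\psi(b)$, where
$$\psi(b)=-\ln(1-b)/b^3=\sum_{j\ge1}b^{j-3}/j$$
is strictly convex and tends to infinity at both endpoints. So the only possible maximizers are $0$ and $b_+$. When $b_+>0$, it is given by the inverse of the increasing branch of $\psi$.

For $b>0$, the quantity
$$\frac{\Phi_\mu(b)-\Phi_\mu(0)}\mu=b^3-\tfrac34b^4-\frac{1-e^{-\mu b^3}}{\mu}$$
increases strictly with $\mu$. Hence there is a $\mu^*$ such that the unique maximizer is $0$ for $\mu<\mu^*$ and is $b_+>0$ for $\mu>\mu^*$. We have $\mu^*\ge\min\psi$, and $\mu^*\le4$ because $\Phi_\mu(0)<0<\Phi_\mu(1)$ for $\mu>4$.

By continuity, $\Phi_{\mu^*}(b_+)=\Phi_{\mu^*}(0)$. Together with (2), this is equation (1). The two sides of (1) agree at $0$, their difference has a derivative with the sign of $9b^2-8b$, and the left side diverges at $1$. So the root in $(0,1)$ is unique, and $\mu^*=\mu_c$. □

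### B.2 Local Structure of the Training Cells

View a set of configurations as a hypergraph whose edges are the cells it contains. The *depth-$r$ neighborhood* of $y$ consists of $y$ and the cells containing a point at distance less than $r$ from $y$. Let $\mathcal T$ be the random rooted hypertree in which every vertex independently has a Poisson($\mu$) number of child cells, each with three new vertices.

**Lemma 4** (Independent local trees). Fix $k$ and $r$. For distinct roots $y_1,\dots,y_k\in Y$, consider their depth-$r$ neighborhoods in $S\cup\{y_1,\dots,y_k\}$, ignoring cells made only of roots. Uniformly in the roots, these neighborhoods are whp disjoint, and they converge jointly in law to independent copies of $\mathcal T$ cut at depth $r$.

*Proof.* A cell through $y$ is specified by two replacement values in two different attributes. Its other three corners are ordered by which replacements they use.

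Fix a forest of $k$ hypertrees of depth at most $r$, with the child cells of each vertex ordered. Suppose it has $j$ cells and $s$ *inner* vertices, meaning those of depth less than $r$. Let the inner vertex $v$ have $d_v$ child cells. Embed the forest one cell at a time, starting from the roots, always using two replacement values that occur in no earlier point. There are $(1+o(1))D^j$ such embeddings. Each has all its non-root points in $S$ with probability $p^{3j}$.

The image $U$ contains no further cell with a non-root point. Indeed, let $C'\subseteq U$ have such a point, and let $C$ be the last embedded cell that contributed a new point to $C'$. Just after $C$ was added, each of its replacement values occurred in exactly two points, both new, and one new point carried both values. Any value occurring in a cell occurs in at least two of its corners. So $C'$ contains all three new points of $C$, and $C'=C$.

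Now classify the other cells through inner vertices by how many of their replacement values are absent from $U$:

- There are $O(1)$ with none, and each has a corner outside $U$.
- There are $O(q)$ with one, and each has at least two corners outside $U$.
- There are at most $sD$ with two, and each has three corners outside $U$.

Decreasing events are positively correlated (Harris's inequality), so the probability that none of these cells appears is at least
$$(1-p)^{O(1)}(1-p^2)^{O(q)}(1-p^3)^{sD}=e^{-s\mu}+o(1).$$

Order the child cells at each vertex uniformly at random. The events associated with different embeddings are then disjoint, so the given forest appears with probability at least $\mu^je^{-s\mu}/\prod_vd_v!-o(1)$. The main term is its probability under independent copies of $\mathcal T$. These probabilities sum to 1 over all forests, so the lower bounds imply convergence. □

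Whp no root lies in $S$, so the same limit holds when the neighborhood of each $y_i$ is taken in $S\cup\{y_i\}$.

Let $d(y)$ be the number of cells of $S\cup\{y\}$ through $y$. Two distinct cells through $y$ share at most one other corner, and $O(q^3)$ pairs share one. Therefore
$$\mathbb E\,d(y)^2\le Dp^3+(Dp^3)^2+O(q^3p^5)=O(1).\tag{4}$$

Lemma 4 with $k=1,2$ and Chebyshev's inequality give a law of large numbers. For every bounded function $g$ of the depth-$r$ neighborhood of $y$ in $S\cup\{y\}$,
$$\frac1N\sum_{y\in S}g(y)\to\mathbb E\,g(\mathcal T),\qquad\frac1{|Y|}\sum_{y\in Y}g(y)\to\mathbb E\,g(\mathcal T)\tag{5}$$
in probability. By (4) and truncation, this extends to $|g|\le1+d$. In particular, $S$ contains $(\mu/4+o(1))N$ cells, and its coverage tends to $1-e^{-\mu}$.

### B.3 Counting Low-Loss Directions

Throughout this subsection $\mu\ne\mu_c$ and $\beta=\beta(\mu)$.

Let $x_r(y)$ be the squared distance from the basis vector $e_y$ to the span of the vectors $s_C$ in the depth-$r$ neighborhood of $y$. Equivalently, $1/x_r(y)$ is the least value of $\|f\|^2$ subject to $f(y)=1$ and zero defect on those cells, with $1/0=\infty$. The sequence $x_r$ decreases from $x_0=1$. Let $X$ be its limit at the root of $\mathcal T$.

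**Lemma 5** (Upper bound). Let $b=\mathbb P(X=0)$. Then $\mathbb EX=\Phi_\mu(b)$. For every $\theta>0$ there is an $\eta>0$ such that whp $\dim K_\eta\le(\mathbb EX+\theta)N$.

*Proof.* The minimum of $\sum_{i=1}^3v_i^2/x_i$ subject to $\pm v_1\pm v_2\pm v_3=1$ is $1/(x_1+x_2+x_3)$. Apply this to each child cell of the root and let $r\to\infty$. This gives
$$\frac1X=1+\sum_{i=1}^{d}\frac1{V_i},$$
where $d$ is Poisson($\mu$) and the $V_i$ are independent sums of three independent copies of $X$. Thus $X=0$ exactly when some $V_i=0$, so $b$ satisfies (2).

On $\{X>0\}$ we have $1-X=\sum_iX/V_i$. By the size-bias identity for the Poisson law, the expectation of a sum over child cells is $\mu$ times the expected term of one extra, independent child cell. Let $X_1$ be the value at the root before adding that cell, and let $V=X_2+X_3+X_4$ belong to the extra cell. Its term is $X_1/(X_1+V)$ on the event $\{X_1>0,V>0\}$, and zero otherwise. By symmetry among the four independent copies,
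$$\mathbb E[(1-X)\mathbf 1_{X>0}]=\frac\mu4\,\mathbb P(\text{at least two of }X_1,\dots,X_4\text{ are positive})=\frac\mu4(1-4b^3+3b^4).$$
Subtracting this from $\mathbb P(X>0)=e^{-\mu b^3}$ gives $\mathbb EX=\Phi_\mu(b)$.

Next choose $r$ with $\mathbb Ex_r\le\mathbb EX+\theta/4$. Write $e_y=w_y+\sum_Cc_{y,C}s_C$, summing over the depth-$r$ neighborhood, with $\|w_y\|^2=x_r(y)$. By (5), whp all but $\theta N/4$ of these neighborhoods have size at most some constant. There are finitely many signed hypergraphs of that size, so for those $y$ we can take $\|c_y\|\le L$, with $L$ independent of $q$.

Let $\Pi$ be the projection onto $K_\eta$. Every unit vector $u\in K_\eta$ satisfies $|\langle u,\sum_Cc_{y,C}s_C\rangle|\le\|c_y\|\sqrt\eta$. Hence, for those $y$,
$$\Pi_{yy}=\|\Pi e_y\|^2\le\big(\sqrt{x_r(y)}+L\sqrt\eta\big)^2.$$
For the other $y$ use $\Pi_{yy}\le1$. Sum over $y$, apply (5), and take $\eta$ small. □

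Call $y\in Y$ *$r$-imaginable* if $S\cup\{y\}$ contains a hypertree rooted at $y$ in which every vertex of depth less than $r$ has exactly one child cell. Let $G_r(S)$ be the set of such $y$, and let $Z_r(S)=S\cap G_r(S)$. These sets decrease with $r$ and increase with $S$. Every $y\in G_{r+1}(S)$ lies in a cell whose other three corners are in $Z_r(S)$.

The root of $\mathcal T$ is $r$-imaginable with probability $b_r=b_r(\mu)$, where $b_0=1$ and $b_{r+1}=1-e^{-\mu b_r^3}$. Thus $b_r\downarrow b_+$.

**Lemma 6** (Matching lower bound). We have $\mathbb P(X=0)=\beta$, and $\dim K/N\to\mathbb EX=\Phi_\mu(\beta)$ in probability. If $\mu>\mu_c$, then for every $\theta>0$ and all sufficiently large $r$ and small $\eta$, whp
$$\dim\big(K_\eta|_{Z_r(S)}\big)\le\theta N.\tag{6}$$

*Proof.* Counting unknowns and equations gives $\dim K\ge(1-\mu/4-o(1))N=(\Phi_\mu(0)-o(1))N$.

For a second bound, we count the cells inside $Z_r=Z_r(S)$. By (5) and the size-bias identity, the limiting neighborhood of a uniform training cell is that cell with an independent copy of $\mathcal T$ at each corner. If at least three corners are $r$-imaginable within their own copies, then all four are $r$-imaginable. So the fraction of cells inside $Z_r$ is at least $4b_+^3-3b_+^4-o(1)$.

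A function vanishing on $Z_r$ satisfies those cells automatically. Counting the remaining unknowns and equations gives
$$\dim\{f\in K:f|_{Z_r}=0\}\ge\big(\Phi_\mu(b_+)-(b_r-b_+)-o(1)\big)N.\tag{7}$$

Let $r\to\infty$ and compare both bounds with Lemma 5. We get
$$\Phi_\mu(\mathbb P(X=0))\ge\max\{\Phi_\mu(0),\Phi_\mu(b_+)\}=\max\Phi_\mu.$$
Lemma 3 now gives $\mathbb P(X=0)=\beta$, and the upper and lower bounds on $\dim K$ agree.

For $\mu>\mu_c$ we have $b_+=\beta$. The kernel of the restriction map from $K_\eta$ to $\mathbb R^{Z_r}$ contains the space in (7). Subtracting (7) from the bound of Lemma 5 proves (6). □

### B.4 Non-Additive Encoders with Zero Loss

*Proof of Theorem 1(ii).* Let $P$ be the projection onto $K$. Then $P_{yy}\le x_r(y)$ for every $r$, and $\sum_yP_{yy}=\dim K$. Choose $s>0$ with $\mathbb P(X\le s)\le\beta+\varepsilon/4$, put $c=s\varepsilon/4$, and choose $r$ with $\mathbb Ex_r-\mathbb EX\le c/2$. By (5) and Lemma 6, whp
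$$\#\{y\in S:x_r(y)\le s\}\le(\beta+\varepsilon/2)|S|,\qquad\sum_{y\in S}\big(x_r(y)-P_{yy}\big)\le c|S|.$$
Consequently, every $R\subseteq S$ with $|R|>(\beta+\varepsilon)|S|$ satisfies
$$\sum_{y\in R}P_{yy}\ge s\varepsilon|S|/2-c|S|=c|S|.$$

Let $f=Pg$, with $g$ standard Gaussian in $\mathbb R^S$, and fix such an $R$. Consider the component of $f|_R$ orthogonal to $\mathcal A|_R$. Its covariance has eigenvalues in $[0,1]$ and trace at least $c|S|-\dim\mathcal A\ge c|S|/2$. So at least $j=\lceil c|S|/4\rceil$ eigenvalues are at least $c/4$, and the squared norm of this component stochastically dominates $(c/4)\chi_j^2$.

If $|f-h|\le2t$ on $R$ for some $h\in\mathcal A$, that squared norm is at most $4t^2|S|$. Since $\mathbb P(\chi^2_j\le xj)\le(ex)^{j/2}$, this event has probability at most
$$(64et^2/c^2)^{c|S|/8}\le4^{-|S|}$$
for a small constant $t$. There are at most $2^{|S|}$ sets $R$. Also $\|f\|^2\le4|S|$ with probability at least $3/4$. So some outcome of $f/2$ has all the required properties. □

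### B.5 From Sampled Cells to an Additive Map

An *oriented cell* is a tuple $(C_1,\dots,C_4)=(y^{(a,c)},y^{(a,d)},y^{(b,c)},y^{(b,d)})$, with its two attributes in increasing order. Each cell has four orientations, and there are $D|Y|$ oriented cells. For $\Omega\subseteq Y$, let $\mathcal E_\Omega(v,\tau)$ be the set of oriented cells inside $\Omega$ on which $|\mathsf{sq}\,v|>\tau$.

**Lemma 7** (Uniform sampling). Fix $\theta\in(0,1]$ and let $q$ be large. Let $\Omega\subseteq Y$, and let $V\subseteq\mathbb R^\Omega$ be a subspace of dimension at most $\theta N$. The suprema below are over $v\in V$ and $\tau\ge0$.

(a) If $T$ is a $\rho$-random subset of $\Omega$ and $\rho|\Omega|\le2N$, then
$$\mathbb E\sup\Big|\#\{y\in T:|v(y)|>\tau\}-\rho\,\#\{y\in\Omega:|v(y)|>\tau\}\Big|=O(\theta^{1/4}N).$$

(b) If $S_1,\dots,S_4$ are independent $\rho$-random subsets of $Y$ and $\rho\le p$, then
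$$\mathbb E\sup\Big|\,\big|\mathcal E_\Omega(v,\tau)\cap(S_1\times\dots\times S_4)\big|-\rho^4|\mathcal E_\Omega(v,\tau)|\,\Big|=O(\theta^{1/4}N).$$

*Proof.* We use symmetrization, the Sauer–Shelah lemma and the maximal inequality for random signs (see Boucheron et al., 2013). The last states that $J$ vectors $a$ of norm at most $R$ satisfy $\mathbb E\max_a|\sum_y\sigma_ya_y|\le R\sqrt{2\ln(2J)}$, where the $\sigma_y$ are independent uniform signs.

Put $\nu=\dim V+1\le2\theta N$. Given $m$ points or cells, the subset that exceeds the threshold is determined by which of $2m$ linear functionals of $(v,\tau)$ are positive. By Sauer–Shelah, the number $J$ of possible subsets satisfies
$$\ln J\le \nu\ln\frac{e(2m+\nu)}\nu\le \nu+\sqrt{2m\nu}.\tag{8}$$

For (b), let $\xi^i$ be the indicator of $S_i$. The difference to be bounded telescopes as
$$\sum_{j=1}^4\ \sum_{C\in\mathcal E_\Omega(v,\tau)}\Big(\prod_{i<j}\xi^i(C_i)\Big)\big(\xi^j(C_j)-\rho\big)\rho^{4-j}.$$
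Fix $j$. By Jensen's inequality, replacing $\rho^{4-j}$ with $\prod_{i>j}\xi^i(C_i)$ can only increase the expected supremum of the absolute value of the $j$-th term. Condition on the sets $S_i$ with $i\neq j$ and symmetrize in $S_j$. This bounds the expected supremum by
$$2\,\mathbb E\sup\Big|\sum_y\sigma_y\,n_{v,\tau}(y)\Big|,$$
where $n_{v,\tau}(y)$ counts the cells of $\mathcal E_\Omega(v,\tau)\cap(S_1\times\dots\times S_4)$ with $C_j=y$.

Let $n(y)$ count all oriented cells in $S_1\times\dots\times S_4$ with $C_j=y$, and put $m=\sum_yn(y)$. The calculation in (4) gives $\mathbb Em\le\mathbb E\sum_yn(y)^2=O(N)$. The maximal inequality, (8) and Cauchy–Schwarz now give the bound
$$O\Big(\sqrt{N\big(\nu+\sqrt{N\nu}\big)}\Big)=O(\theta^{1/4}N).$$

Part (a) follows from one symmetrization and the same estimate, with $n=\mathbf 1_T$ and $m=|T|$. □

The next lemma is a test for additivity on the set of imaginable configurations. That set has constant density in $Y$, although almost none of its elements were observed.

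**Lemma 8** (Additivity on the imaginable set). For every $\varepsilon>0$ there is an $L_0=L_0(M,B,\varepsilon)\ge1$ with the following property. Fix $\mu>\mu_c$ and $r$, and let $G=G_r(S)$. For large $q$, with probability at least $1-\varepsilon$ over $S$, there is a random linear map $H:\mathbb R^G\to\mathcal A$ such that, for all $F\in\mathbb R^G$ and $\tau\ge0$,
$$\mathbb E_H\frac{\#\{y\in G:|F(y)-HF(y)|>L_0\tau\}}{|Y|}\le\varepsilon+L_0\frac{|\mathcal E_G(F,\tau)|}{D|Y|}.$$

*Proof.* **Step 1: good patterns.** Two grid points are adjacent if they differ in exactly one coordinate. For an attribute $m$, write a point as $(a,\omega)$, where $a$ is its $m$-th coordinate and $\omega$ is its context. Call $T\subseteq[k+1]^M$ *good* if:

1. $T$ is connected.
2. For each attribute and all values $a,a'$, the set of contexts $\omega$ with $(a,\omega),(a',\omega)\in T$ is connected.
3. For each attribute and all values $a,a',a''\in[k+1]$, some $\omega\in[k]^{M-1}$ has $(a,\omega),(a',\omega),(a'',\omega)\in T$.

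A $\rho$-random set is good with probability $1-o(1)$ as $k\to\infty$, uniformly in $\rho\ge1/2$. Indeed, condition 3 fails with probability at most $M(k+1)^3(7/8)^k$. For conditions 1 and 2, join two given points or contexts by changing all coordinates, one at a time, to a value $j$, and then to their target values. As $j$ ranges over the values used by neither endpoint, this gives at least $k-2M$ internally disjoint paths. Each has fewer than $2M$ inner vertices, and these are present independently with probability at least $1/4$. A union bound over polynomially many choices proves the claim.

On a good $T$, zero defect implies additivity. By condition 2, the difference $F(a,\omega)-F(a',\omega)$ does not depend on $\omega$. By condition 3, these differences add correctly over triples of values, so they have the form $\alpha_m(a)-\alpha_m(a')$. By condition 1, $F-\sum_m\alpha_m$ is constant on $T$.

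**Step 2: a random subgrid.** In each $Y_m$ independently, choose a uniform ordered tuple of $k+1$ distinct values. These span a grid $\Gamma^+$, which we identify with $[k+1]^M$. The first $k$ values span a grid $\Gamma$, and the last values form a point $y$.

By Lemma 4, the pattern $G\cap\Gamma^+$ converges in law to a $b_r$-random set, and $b_r>1/2$. Choose $k=k(M,\varepsilon)$ so that, for large $q$, the pattern is bad with probability at most $\varepsilon^2/2$. By Markov's inequality, with probability at least $1-\varepsilon$ over $S$, it is bad for at most an $\varepsilon/2$ fraction of the choices of $\Gamma^+$.

**Step 3: the map.** We define $HF=\sum_m\alpha_m$ using only $G$ and $\Gamma$. If additive maps on $\Gamma$ are not determined by their values on $G\cap\Gamma$, put $H=0$. Otherwise, fix a linear rule, depending only on the pattern $G\cap\Gamma$, that turns $F|_{G\cap\Gamma}$ into components $\alpha_m$ on the values of $\Gamma$ and recovers every additive map on $\Gamma$ exactly.

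For a value $a\in Y_m$ outside $\Gamma$, take the first context $\omega$ from $\Gamma$ with $(a,\omega)\in G$, and set
$$\alpha_m(a)=F(a,\omega)-\sum_{l\ne m}\alpha_l(\omega_l).$$
If there is no such context, set $\alpha_m(a)=0$.

**Step 4: the error.** Suppose $G\cap\Gamma^+$ is good and contains $y$. By condition 3, $G\cap\Gamma$ determines additive maps on $\Gamma$, and each coordinate of $y$ has a context as in Step 3. The functional $F\mapsto F(y)-HF(y)$ then involves only $G\cap\Gamma^+$, has coefficients determined by the pattern, and vanishes on additive maps.

By Step 1, this functional is a linear combination of the defects of cells in $G\cap\Gamma^+$. There are finitely many patterns, so the coefficients have $\ell^1$ norm at most some $L=L(k,M)$. Hence $|F(y)-HF(y)|>L\tau$ implies that $\Gamma^+$ contains a cell of $\mathcal E_G(F,\tau)$.

The grid $\Gamma^+$ has a bounded number of oriented cells. Each is uniform among those with its attribute pair, and each attribute pair accounts for an $\Omega(1)$ fraction of all oriented cells. Finally, the law of $(\Gamma,y)$ is within $o(1)$ in total variation of the law in which $y$ is uniform and independent of $\Gamma$. A union bound proves the lemma. □

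### B.6 Additivity Above the Threshold

*Proof of Theorem 1(i).* The claim is vacuous for $\mu<\mu_c$, so let $\mu>\mu_c$. It suffices to prove it with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

**Step 1: reserve part of the sample.** Take $L_0$ from Lemma 8. Choose $\delta\in(0,1/4)$ so that $\mu_0=(1-4\delta)^3\mu$ exceeds $\mu_c$ and $\beta(\mu_0)\ge\beta(\mu)-\varepsilon/4$. Write
$$S=S_0\cup S_1\cup\dots\cup S_4$$
as a union of independent random sets. Here $S_1,\dots,S_4$ are $\delta p$-random and $S_0$ is $p_0$-random, with $(1-p_0)(1-\delta p)^4=1-p$. Then $Dp_0^3\to\mu_0$.

Put $\gamma=\varepsilon\delta^4/L_0$. Choose $\theta$ so small that the expectations in Lemma 7 are at most $\varepsilon\gamma N$. Then choose $r$ and $\eta$ so that (6) holds with $\theta/2$ for both $S$ and $S_0$, and so that $b_r(\mu)\le\beta(\mu)+\varepsilon/4$. Set
$$G=G_{r+1}(S_0),\qquad Z=Z_r(S),$$
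and note that $S\cap G\subseteq Z$.

For each $y\in G$, use $S_0$ alone to choose a cell $C_y$ through $y$ whose other three corners lie in $Z_r(S_0)$. For $u\in\mathbb R^{S_0}$, let $\mathcal Iu(y)$ be the value imagined at $y$ from those three corners by the analogy rule. Put $W=\mathcal I(K_\eta(S_0))\subseteq\mathbb R^G$. Since $\mathcal Iu$ depends only on $u|_{Z_r(S_0)}$, whp $\dim W\le\theta N/2$.

**Step 2: the good event.** With probability $1-O(\varepsilon)$, all of the following hold.

- (E1) The deviation in Lemma 7(b) is at most $\gamma N$ for $\Omega=G$, $V=W$ and $\rho=\delta p$.
- (E2) The deviation in Lemma 7(a) is at most $\gamma N$ for $\Omega=G$, $V=W+\mathcal A|_G$ and $T=S_1\cap G$.
- (E3) The deviation in Lemma 7(a) is at most $\gamma N$ for $\Omega=Z$, $V=K_\eta(S)|_Z+\mathcal A|_Z$ and $T=S_1\cap Z$.
- (E4) The conclusion of Lemma 8 holds for $G$.
- (E5) $\sum_{y\in S}d(y)^2=O(N/\varepsilon)$, and $S$ contains at most $\mu N$ cells.
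- (E6) $|S|\ge N/2$, $|Z|\ge(\beta(\mu)-\varepsilon)|S|$, and $|S_1\cap(Z\setminus G)|\le\varepsilon\delta N$.

For (E1) and (E2), condition on $S_0$ and use Markov's inequality. For (E3), condition instead on $S$, given which $S_1$ is a $\delta$-random subset of $S$. Event (E5) follows from (4) and (5). For (E6), the same two conditionings and (5) give
$$|S_1\cap Z|=(b_r(\mu)+o(1))\delta N,\qquad|S_1\cap G|=(b_{r+1}(\mu_0)+o(1))\delta N.$$
The second set is contained in the first, and $b_r(\mu)-b_{r+1}(\mu_0)\le\varepsilon/2$.

Fix an outcome in this event. The rest of the argument applies to every encoder.

**Step 3: the imagined extension respects the training cells.** Let $f\in\mathbb R^S$ and $\lambda=\sqrt{Q(f)/N}$. Call a family of numbers depending on $f$ *small* if, for every $\zeta>0$, all but $\zeta N$ of them have absolute value at most $L\lambda$. Here $L$ may depend on $\zeta$ and the constants already chosen, but not on $q$, $f$ or the outcome.

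Sums of small families are small. By Markov's inequality, so is any family whose sum of squares is at most a constant times $Q(f)$. If $(g(y))_{y\in S}$ is small, then so is $(\sum_{y\in C}|g(y)|)_{C\subseteq S}$, because by (E5) and Cauchy–Schwarz any $\zeta N$ points meet only $O(\sqrt{\zeta/\varepsilon}\,N)$ training cells.

Let $u$ be the projection of $f|_{S_0}$ onto $K_\eta(S_0)$, and put $F=\mathcal Iu\in W$. By (3), $f-u$ is small on $S_0$. For $y\in S\cap G$ the cell $C_y$ lies in $S$, and
$$|f(y)-F(y)|\le|\mathsf{sq}f(C_y)|+\sum_{z\in C_y\setminus\{y\}}|f(z)-u(z)|.$$
Each cell equals $C_y$ for at most four points $y$. Hence $f-F$ is small on $S\cap G$. It follows that $\mathsf{sq}F$ is small on the cells inside $S\cap G$.

**Step 4: the extension is nearly additive.** By Step 3, there is a constant $L_1$ such that at most $\gamma N$ elements of $\mathcal E_G(F,L_1\lambda)$ lie in $S_1\times\dots\times S_4$. Since $Dp^3\ge2$ for large $q$, (E1) gives
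$$\frac{|\mathcal E_G(F,L_1\lambda)|}{D|Y|}\le\frac{2\gamma}{\delta^4Dp^3}\le\frac\varepsilon{L_0}.$$
Put $h=HF$. By (E4),
$$\mathbb E_H\#\{y\in G:|F(y)-h(y)|>L_0L_1\lambda\}\le2\varepsilon|Y|.$$

**Step 5: return to the training set.** By (E2), the expected number of these exceptional points in $S_1\cap G$ is at most $2\varepsilon\delta N+\gamma N\le3\varepsilon\delta N$.

Let $u'$ be the projection of $f$ onto $K_\eta(S)$. By (3), $f-u'$ is small on $S$, so $u'-F$ is small on $S\cap G$. Using also (E6), we obtain a constant $L_2$ with
$$\mathbb E_H\#\{y\in S_1\cap Z:|u'(y)-h(y)|>L_2\lambda\}\le5\varepsilon\delta N.$$
By (E3), the corresponding expectation over all of $Z$ is at most $6\varepsilon N$. Since $f-u'$ is small, there is a constant $L_3$ with
$$\mathbb E_H\#\{y\in Z:|f(y)-h(y)|>L_3\lambda\}\le7\varepsilon N.\tag{9}$$

**Step 6: arbitrary dimension.** For fixed $H$, the map $f\mapsto h$ is linear. Given $\varphi:S\to\mathbb R^n$, apply it to each coordinate to get an additive map $h_\varphi$, and put $\lambda_\varphi=\sqrt{Q(\varphi)/N}$.

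Let $f=\langle g,\varphi\rangle$, with $g$ standard Gaussian in $\mathbb R^n$. Since $\mathbb E_gQ(f)=Q(\varphi)$, we have $\lambda\le2\lambda_\varphi$ with probability at least $3/4$. For any fixed vector $v$, we have $|\langle g,v\rangle|\ge\|v\|/2$ with probability at least $0.6$. Therefore, if $\|\varphi(y)-h_\varphi(y)\|>4L_3\lambda_\varphi$, then $y$ is counted in (9) with probability at least $1/3$ over $g$. Averaging (9) over $g$ gives
$$\mathbb E_H\#\{y\in Z:\|\varphi(y)-h_\varphi(y)\|>4L_3\lambda_\varphi\}\le21\varepsilon N.$$

Fix an $H$ for which the count is at most this bound. By (E5), $\lambda_\varphi^2\le\mu\mathcal L(\varphi)$. By (E6), at least $(\beta(\mu)-43\varepsilon)|S|$ configurations therefore satisfy the claim with $\kappa=4L_3\sqrt\mu$. □

*Proof of Theorem 2.* The dimension formula follows from Lemmas 3 and 6. Theorem 1(ii) shows that no rigid set has more than $(\beta+\varepsilon)|S|$ elements.

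For each non-rigid $R$, the functions in $K$ that are additive on $R$ form a proper subspace of $K$. Choose $f\in K$ outside these finitely many subspaces. By Theorem 1(i), $f$ agrees exactly with an additive map on at least $(\beta-\varepsilon)|S|$ configurations. By the choice of $f$, that set is rigid. Since $\varepsilon$ was arbitrary, the convergence follows. □
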